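# A Direct Proof of Optimal Coordinated Planning with Private State

Claude

*Autonomous unpublished manuscript*

## Abstract

Self-interested agents privately observe the states of their own Markov decision processes (MDPs), and a planner chooses a joint action from their reports in each period. Cavallo, Parkes and Singh showed that the optimal joint policy can be implemented in a Markov perfect equilibrium, with individual rationality and budget balance in expectation. We prove this theorem directly from its definitions. Given a deviation, we copy in each state the action taken on the deviator's best visit to that state. A single contraction estimate shows that the resulting stationary policy does at least as well as the deviation, up to an arbitrarily small error. The proof needs no one-deviation principle, Bellman optimality equation or fixed-point theorem, and it allows infinite state and action spaces and unbounded rewards.

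## 1 Introduction

Suppose several laboratories share a telescope. The scheduler understands each laboratory's project, but only the laboratory sees how the project is going. A laboratory may overstate its progress to win observing time, and it may adapt its claims over many nights to everything that has happened so far.

Cavallo, Parkes and Singh [2006], henceforth CPS, remove this incentive by paying each agent the reported rewards of the others and collecting a fixed charge. Their main result (Theorems 1 and 2, both there and here) says that truthful reporting is then an equilibrium after every history.

The payments make each agent's objective equal to the planner's, and this is immediate. The remaining work arises because the two optimize over different sets. The planner's policy is optimal among maps from states to actions, whereas an agent may use the whole history. Existing proofs bridge this gap with general theorems of dynamic programming.

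We bridge it by looking only at the deviation under test. For each state, pick a history ending there from which the deviation does best, or nearly best, and record the action it brings about. The recorded actions form a policy that the planner could have chosen, and the deviation earns essentially no more than this policy.

### 1.1 Related work

Aligning objectives through transfers is due to Groves [1973], and the mechanisms below are those of CPS. Related dynamic mechanisms include the *team mechanism* [Athey and Segal, 2013] and the *dynamic pivot mechanism* [Bergemann and Välimäki, 2010]; see also Cavallo et al. [2009].

We know of two routes to truthfulness. The first reduces to one-period lies by the *one-deviation principle* and excludes these by the *Bellman optimality equation*. CPS take this route, with the second step implicit, and Yoon [2020, Theorem 1] gives a compact version. The second, used for online mechanisms by Parkes and Singh [2003], composes the lie with the planner's policy to obtain another policy. In the present setting it requires the theorem that stationary policies do as well as history-dependent ones [Blackwell, 1965].

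Our proof is closest to the second route. The underlying fact about MDPs is classical, and our choice of actions and closing estimate adapt the last step of its standard proof [Ross, 1983; Puterman, 1994; Light, 2023]. Our contribution is to apply that step to the deviation's own payoff, which makes the preceding steps unnecessary. Section 3.1 gives the comparison.

## 2 Preliminaries

We use the model of CPS. Each agent $i\in I=\{1,\dots,n\}$ has a state space $S_i$, an action space $A_i$ and a reward function $r_i:S_i\times A_i\to\mathbb R_{\ge0}$. Let $S=\prod_i S_i$, and let $A_f\subseteq\prod_i A_i$ be the set of feasible joint actions. Action $a$ moves the joint state from $s$ to $s'$ with probability $\tau(s,a,s')$, where $\sum_{s'}\tau(s,a,s')=1$. The agents share a discount factor $\gamma\in[0,1)$. The *system reward* is

$$R(s,a)=\sum_{j\in I}r_j(s_j,a_j).$$

A *policy* is a map $\rho:S\to A_f$, and $V^\rho(s)$ is its expected discounted system reward starting from $s$. The planner knows the model and the initial state $s^0$. It has an optimal policy $\pi^*$ with finite value $V^*=V^{\pi^*}$, so that

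$$V^\rho(s)\le V^*(s)\qquad\text{for every policy }\rho\text{ and state }s. \tag{1}$$

In each period the agents report their states, and the reports determine an action and transfers. An agent's *payoff* is the expected discounted sum of its rewards and transfers from the current period on.

A *history* $h$ lists the true and reported joint states of all past periods, followed by the current true state $s(h)$. We admit every such finite list, including those that contain lies or have probability zero. A history determines everything any agent has observed. We allow a deviating agent $i$ to use any map $\sigma_i$ from histories to $S_i$, which only enlarges its options.

**Definition 1. (Markov Perfect Equilibrium)** *A strategy profile, with beliefs, is an MPE if (a) each strategy is a best response under the agent's beliefs at every point, on or off the equilibrium path; (b) beliefs follow Bayes' rule wherever it applies; and (c) each strategy depends only on the agent's current local state.*

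Truthful reporting satisfies (c). We will show that it is a best response at each individual history, in each model for which the planner's policy satisfies (1). Averaging then gives (a) for all beliefs about the other agents' states and models, in particular for beliefs satisfying (b). Randomized deviations are covered by conditioning on the deviator's coin tosses.

A mechanism is *truthful* if truthful reporting is an MPE, and *system-optimal* if that equilibrium executes $\pi^*$. It is *ex post individually rational (IR)* if each agent's realized discounted total in equilibrium is always nonnegative, and *ex ante IR* if this holds in expectation from $s^0$. It is *ex ante strongly budget-balanced* if the expected discounted sum of all transfers is zero.

## 3 Coordinated Planning: The General Setting

---

**Mechanism 1. (Sequential-Groves)** In each period:

1. The agents submit reports $\hat s=(\hat s_1,\dots,\hat s_n)$.
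2. The action $a=\pi^*(\hat s)$ is executed.
3. Agent $i$ receives $T_i(\hat s)=\sum_{j\ne i}r_j(\hat s_j,a_j)$.

---

**Theorem 1.** [CPS] *Sequential-Groves is truthful, system-optimal and ex post IR.*

*Proof.* Fix an agent $i$, and let the others report truthfully from now on. Whatever $i$ reports, if action $a$ is executed in true state $s$, its reward plus its transfer is $R(s,a)$. Truthful reporting from history $h$ therefore pays $V^*(s(h))$. Fix any strategy $\sigma_i$, and let $u(h)$ be its payoff from $h$. We must show that $u(h)\le V^*(s(h))$.

Assume first that $R$ is bounded, so that $u$ and all policy values are bounded. Let $\varepsilon>0$. For each state $s$, choose a history $h_s$ ending in $s$ such that

$$u(h)\le u(h_s)+\varepsilon\qquad\text{for every }h\text{ ending in }s. \tag{2}$$

Let $\rho(s)$ be the action executed at $h_s$ when $i$ follows $\sigma_i$. This action is an output of $\pi^*$, hence feasible, so $\rho$ is a policy. Put

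$$d=\sup_h\,\big[u(h)-V^\rho(s(h))\big].$$

The deviation from $h_s$ and the policy $\rho$ from $s$ begin with the same action in the same state, so their first rewards cancel. Writing $h_ss'$ for the history that follows $h_s$ when the next state is $s'$, we get

$$u(h_s)-V^\rho(s)=\gamma\sum_{s'}\tau(s,\rho(s),s')\,\big[u(h_ss')-V^\rho(s')\big]\le\gamma d. \tag{3}$$

By (2) and (3), $d\le\varepsilon+\gamma d$. Together with (1), this gives, for every $h$,

$$u(h)\le V^\rho(s(h))+\frac{\varepsilon}{1-\gamma}\le V^*(s(h))+\frac{\varepsilon}{1-\gamma}. \tag{4}$$

Letting $\varepsilon\to0$ proves the claim.

If $R$ is unbounded, keep $\pi^*$ and $\sigma_i$ unchanged, but compute $u$ and $V^\rho$ with $\min(R,K)$ in place of $R$. This can only lower $V^\rho$, so (4) holds with the original $V^*$. Let $\varepsilon\to0$, and then let $K\to\infty$ by monotone convergence.

Thus truthful reporting is an MPE. It executes $\pi^*$, and it is ex post IR because all rewards and transfers are nonnegative. □

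To recover the cost of the transfers, let $V^*_{-i}(s^0)$ be the expected discounted reward of the agents other than $i$ when $\pi^*$ is run from $s^0$. This number lies in $[0,V^*(s^0)]$ and is fixed before any report is made.

---

**Mechanism 2. (Sequential-VCG)** Run Mechanism 1, and also charge agent $i$ the amount $(1-\gamma)V^*_{-i}(s^0)$ in each period.

---

**Theorem 2.** [CPS] *Sequential-VCG is truthful, system-optimal, ex ante IR and ex ante strongly budget-balanced.*

*Proof.* From every history and under every strategy, the discounted charges to agent $i$ total $V^*_{-i}(s^0)$. Subtracting a constant preserves best responses, so truthfulness and system-optimality carry over.

In equilibrium from $s^0$, the Groves payments to $i$ also have expected discounted total $V^*_{-i}(s^0)$, by the definition of that number. Each agent's net transfer therefore has mean zero, which gives budget balance. Its payoff equals its own expected discounted reward, which is nonnegative. □

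### 3.1 Comparison with earlier proofs

All the proofs begin with the observation that agent $i$ earns $R(s,a)$. They differ in how they pass from (1) to a bound on history-dependent deviations.

| Route | What remains to be proved |
|---|---|
| One-period lies | The one-deviation principle, usually by truncation and backward induction. Separately, the Bellman inequality for $V^*$, by policy improvement or a fixed-point argument. |
| Composing policies | The optimality equation for history-dependent policies, by a fixed-point argument or by splicing near-optimal continuations. Then an estimate showing that a greedy stationary policy approaches that value. |
| This paper | The estimate $d\le\varepsilon+\gamma d$. |

The saving is in the complete argument. If the dynamic programming theorems are quoted as black boxes, the earlier proofs also take only a few lines. Here there is nothing to quote, and the agent's best response is never constructed or characterized.

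The optimality of $\pi^*$ enters only in the last inequality of (4). Hence, if the planner runs an arbitrary policy $\pi$, the same proof bounds the gain from any deviation at state $s$ by $\sup_\rho V^\rho(s)-V^\pi(s)$. Parkes et al. [2004] obtain a related approximate equilibrium for online mechanisms.

## 4 Coordinated Planning: Markov Chains

The main theorem is now proved, and we close with an application from CPS. Let each agent own a finite Markov chain. Exactly one chain is activated per period, while the others stay fixed and earn nothing. The following classical result is used only here, to compute $\pi^*$.

**Theorem 3.** [Gittins and Jones, 1974] *There are functions $G_i:S_i\to\mathbb R$, each determined by chain $i$ and $\gamma$, such that always activating a chain with largest $G_i(s_i)$ is optimal from every joint state.*

Let $\pi^*$ be this policy, with ties broken in a fixed order.

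---

**Mechanism 3. (Sequential-Gittins-VCG, amended)** Run Mechanism 1. Independently, simulate $m\ge1$ trajectories of $\pi^*$ from $s^0$. In period $t$, charge agent $i$ the period-$t$ reward of the agents *other than $i$*, averaged over the simulations.

---

**Theorem 4.** *Mechanism 3 has all four properties in Theorem 2. Once the indices are computed, it takes $O(mn)$ operations per period, counting a simulated transition as one operation.*

*Proof.* Condition on the entire simulated trajectories. The charges become a fixed bounded sequence and the real transitions are unaffected, so Theorem 1 gives truthfulness and system-optimality. The discounted charges to $i$ have mean $V^*_{-i}(s^0)$, so IR and budget balance follow as in Theorem 2. Each period requires $m+1$ maximizations over $n$ indices, $m$ simulated transitions and $n$ averages of $m$ numbers. □

The amendment is the exclusion of $i$'s own reward. As printed in CPS, the charge is the simulated reward of the whole system. That version is truthful and ex ante IR, but it leaves the planner an expected surplus of $\sum_i[V^*(s^0)-V^*_{-i}(s^0)]=V^*(s^0)$. We do not revisit the distributed and learning variants in CPS.

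## 5 Conclusion

Under Groves payments, a deviating agent earns the system reward of the actions it brings about. Copying those actions from its best visit to each state yields an ordinary policy that earns essentially as much, and the planner's policy is at least as good as that one. This proves truthfulness at all histories at once, and a constant charge supplies budget balance.

## References

[Athey and Segal, 2013] S. Athey and I. Segal. An efficient dynamic mechanism. *Econometrica*, 81(6):2463–2485.

[Bergemann and Välimäki, 2010] D. Bergemann and J. Välimäki. The dynamic pivot mechanism. *Econometrica*, 78(2):771–789.

[Blackwell, 1965] D. Blackwell. Discounted dynamic programming. *Annals of Mathematical Statistics*, 36(1):226–235.

[Cavallo, Parkes and Singh, 2006] R. Cavallo, D. C. Parkes and S. Singh. Optimal coordinated planning amongst self-interested agents with private state. In *Proc. UAI*. arXiv:1206.6820.

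[Cavallo et al., 2009] R. Cavallo, D. C. Parkes and S. Singh. Efficient mechanisms with dynamic populations and dynamic types. Technical report, Harvard University.

[Gittins and Jones, 1974] J. C. Gittins and D. M. Jones. A dynamic allocation index for the sequential design of experiments. In *Progress in Statistics*, pages 241–266.

[Groves, 1973] T. Groves. Incentives in teams. *Econometrica*, 41:617–631.

[Light, 2023] B. Light. The principle of optimality in dynamic programming: A pedagogical note. arXiv:2302.08467.

[Parkes and Singh, 2003] D. C. Parkes and S. Singh. An MDP-based approach to online mechanism design. In *Proc. NIPS*.

[Parkes et al., 2004] D. C. Parkes, S. Singh and D. Yanovsky. Approximately efficient online mechanism design. In *Proc. NIPS*.

[Puterman, 1994] M. L. Puterman. *Markov Decision Processes*. Wiley.

[Ross, 1983] S. M. Ross. *Introduction to Stochastic Dynamic Programming*. Academic Press.

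[Yoon, 2020] K. Yoon. The uniqueness of dynamic Groves mechanisms on restricted domains. arXiv:2006.14190.
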